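# Sharp Limits of Hodge Spectral Concentration in Amplifying Simplicial Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a linear simplicial network with symmetric, depth-shared weights, the largest of three growth rates decides whether deep features become harmonic-, gradient- or curl-dominant. Liao et al. (2026) extended this trichotomy to contractive tanh networks with small inputs and left amplifying networks open. We show that it fails for them, and we find sharp replacements. First, we bound the ratio of the top rate to the rate that the limiting features realize. Under weak amplification the optimal bound is $\frac32(1+\sqrt K)$, where $K$ is the kurtosis of the top eigenvector. Second, we determine the worst-case margin between rates that excludes a regime, at every step size and width $d$. Under weak amplification this margin is a factor $\frac32(1+\sqrt d)$, and for $d\ge2$ any smaller margin allows the wrong regime for almost every input. Finally, on a complex with 28 vertices we construct three networks that differ only by a rotation of their channels. Their linear dynamics are equivalent, yet with tanh they are exactly harmonic-, gradient- and curl-dominant for almost every input.

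## 1 Introduction

A deep simplicial neural network (SNN) applies the lower and upper Hodge Laplacians to its edge features many times. Building on the graph analysis of Di Giovanni et al. (2023), Liao et al. (2026) described the outcome for linear layers with symmetric, depth-shared weights. The normalized features concentrate in the harmonic space, the top gradient eigenspace or the top curl eigenspace. These regimes are called harmonic-dominant (HD), gradient-dominant (GD) and curl-dominant (CD). Each has a growth rate computed from the weights, and the largest rate wins for almost every input. Comparing three numbers therefore diagnoses a trained network.

Practical SNNs also use an odd activation such as tanh (Roddenberry et al., 2021). Liao et al. prove that the diagnostic stays correct at infinite depth if all rates are negative and the input is small. They leave open the *amplifying* case, in which the top rate is positive, and report experiments in which tanh networks roughly follow the prediction. One might hope that the activation only displaces the limit slightly, at least when amplification is weak. In fact it can exchange one regime for another exactly.

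**Contributions.** We determine how far the diagnostic extends to amplifying tanh networks. On every complex, the limiting pair of Rayleigh quotients lies in a half-plane computed from the rates, the step size and one eigenvector (Thm. 3.2). A regime is excluded when the top rate exceeds an explicit function of that regime's rate, and this function is optimal (Thm. 3.3). Under weak amplification, both results are matched by networks that extinguish the predicted eigenspace (Thm. 3.4, Cor. 4.2). We then show that one arbitrarily weak channel can take over a network after a change of channel basis (Thm. 3.5). It follows that no rotation-invariant diagnostic can identify the regime (Cor. 4.3).

## 2 Preliminaries

We recall the setting of Liao et al. (2026), in coordinates that treat the three regimes alike.

### 2.1 Simplicial Complexes and Hodge Theory

Let $X$ be a finite simplicial complex with $N_1$ edges and boundary matrices $B_1,B_2$. We assume throughout that $X$ has a triangle and that its first Betti number $\beta_1$ is positive.

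We use the root-to-leaf normalization of Viganò et al. (2026). Let $M_k$ be the diagonal matrix whose entry at a $k$-face is $\sum_\sigma(\dim\sigma-k)!/(k+1)!$, summed over the maximal faces $\sigma$ containing it. Set
$$\hat B_k=M_{k-1}^{-1/2}B_kM_k^{1/2},\qquad L^{\rm down}=\hat B_1^\top\hat B_1,\qquad L^{\rm up}=\hat B_2\hat B_2^\top .$$
The two Laplacians are positive semidefinite and their product is zero. Their largest eigenvalues are $\nu_g^{\max}$ and $\nu_c^{\max}$.

**Definition 2.1 (Hodge composition).** Let
$$Q_G=L^{\rm down}/\nu_g^{\max},\qquad Q_C=L^{\rm up}/\nu_c^{\max},\qquad Q_H=I-Q_G-Q_C .$$
For $S\in\{H,G,C\}$ and nonzero $F\in\mathbb R^{N_1\times d}$, put $q_S(F)=\operatorname{Tr}(F^\top Q_SF)/\|F\|^2$, with the Frobenius norm. A sequence $F_m$ has *regime $S$* if $q_S(F_m)\to1$.

The $Q_S$ commute, are positive semidefinite and sum to $I$. The spaces $U_S=\ker(I-Q_S)$ are the harmonic, top gradient and top curl eigenspaces. The Rayleigh-quotient pair of Liao et al. is $(\nu_g^{\max}q_G,\nu_c^{\max}q_C)$, so the three regimes are precisely HD, GD and CD. We call a vector *ternary* if its entries lie in $\{0,\pm1\}$.

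### 2.2 Learning on Simplicial Complexes

For symmetric $W_0,W_1,W_2\in\mathbb R^{d\times d}$ and a step size $\tau>0$, the layer is
$$F_{m+1}=\tanh(TF_m),\qquad TF=F+\tau\big(FW_0+L^{\rm down}FW_1+L^{\rm up}FW_2\big).$$
Equivalently, $TF=\sum_SQ_SFA_S$, where
$$A_H=I+\tau W_0,\qquad A_G=A_H+\tau\nu_g^{\max}W_1,\qquad A_C=A_H+\tau\nu_c^{\max}W_2 .$$
Every triple of symmetric matrices arises in this way.

**Definition 2.2 (Networks and rates).** A *network* of width $d$ is such a layer with $A_H,A_G,A_C\succeq0$. Its *multipliers* $\alpha_S$ and *endpoint rates* $\rho_S$ are given by $\alpha_S=\lambda_{\max}(A_S)=1+\tau\rho_S$. Write $\alpha_*=\max_S\alpha_S$ and $\mu_*=\max_S\rho_S$. The network is *amplifying* if $\mu_*>0$.

Semidefiniteness is a step-size condition, satisfied by any weights once $\tau$ is small. For amplifying networks it implies the step-size condition of Liao et al. Since $F^\top Q_SF\succeq0$, we have
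$$0\le\langle F,TF\rangle\le\|F\|^2\sum_Sq_S(F)\,\alpha_S. \tag{1}$$
Each $U_S$ is nonzero, so the top eigenvalue of $T$ is $\alpha_*$. We denote its eigenspace by $E_*$. If one rate is strictly largest, its regime is the *predicted* one. By Liao et al. (2026, Thm. 3.6), this is the regime of the linear network for almost every input.

## 3 Spectral Concentration under Amplification

We view $F$ as a vector $x\in\mathbb R^{N_1d}$ when convenient. At a fixed point $x=\tanh(Tx)$, let $D=\operatorname{diag}(1-x_i^2)$, and call $x$ *stable* if $T\preceq D^{-1}$. The following lemma combines standard tools. All proofs for this section are in App. A.

**Lemma 3.1 (Stable limits).** *In an amplifying network, the features converge to a stable fixed point for almost every input. At a stable fixed point, every unit eigenvector $v$ of $T$ with eigenvalue $\alpha$ satisfies*
$$\alpha\sum_iv_i^2(1-x_i^2)\le1. \tag{2}$$
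*In particular $x\neq0$. A fixed point with $T\prec D^{-1}$ attracts a neighborhood of itself.*

Inequality (2) requires some saturation on the coordinates that the top mode occupies. This saturation need not come from the top mode: a slower mode may supply it.

### 3.1 Guarantees from the Endpoint Rates

**Realized rate.** For any unit vector $v\in E_*$, define
$$\bar\rho=\lim_{m\to\infty}\sum_Sq_S(F_m)\rho_S,\qquad K=N_1d\sum_iv_i^4,\qquad R(K)=\tfrac32\big(1+\sqrt K\big).$$
We call $\bar\rho$ the *realized rate*. The linear trichotomy says that $\bar\rho=\mu_*$. The *kurtosis* $K\ge1$ measures how localized the top mode is.

**Theorem 3.2 (Realized rate).** *For every amplifying network on every complex, and almost every input,*
$$\bar\rho\ \ge\ \frac{\mu_*}{(1+\tau\mu_*)\,R(K)} .$$

Since $\bar\rho$ is affine in the limiting Rayleigh quotients, this confines them to a half-plane. The bound needs no spectral gap and no restriction on the size of the input.

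**Excluding a regime.** For the regimes themselves there is a criterion that needs no eigenvector. For $\alpha>1$, define
$$\Gamma_d(\alpha)=\max\big\{\cosh^2y_1:\ y\in\mathbb R^d,\ \|y\|^2\le\alpha\langle y,\tanh y\rangle\big\}.$$

**Theorem 3.3 (Exact margin).** *Fix a width $d\ge1$ and a regime $S$.*

1. *If an amplifying network on any complex has regime $S$ for a set of inputs of positive measure, then $\alpha_S>1$ and $\alpha_*\le\Gamma_d(\alpha_S)$.*
2. *Suppose $U_S$ contains a vector with all entries $\pm1$. For any nonnegative multipliers with $\alpha_S>1$ and $\alpha_*<\Gamma_d(\alpha_S)$, some network with these multipliers has regime $S$ on a nonempty open set of inputs.*
3. *We have $\Gamma_d(1+\varepsilon)=1+R(d)\varepsilon+o(\varepsilon)$ as $\varepsilon\to0$, and $\log\Gamma_d(\alpha)=\Theta(\sqrt d)$ as $d\to\infty$ with $\alpha$ fixed.*

The hypothesis of part 2 holds for $S=C$ on a triangulated torus (Prop. 4.1).

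### 3.2 Regime Reversal for Almost Every Input

One can push the limit toward a wrong eigenspace by adding many uncoupled channels that favor it. This only dilutes the predicted mode. The next construction removes that mode entirely, at every ratio of rates below the threshold.

**Theorem 3.4 (Reversal).** *Suppose $U_H$ and $U_G$ are spanned by ternary vectors $s_H$ and $s_G$ with $\operatorname{supp}s_H\subseteq\operatorname{supp}s_G$. Let $n_H,n_G$ be the sizes of these supports. Fix integers $1\le j<d$ and a ratio $1<r<R(d/j)$. For every sufficiently small $\varepsilon>0$ there is a network of width $d$ with*
$$\tau\rho_H=r\varepsilon,\qquad\tau\rho_G=\varepsilon,\qquad\rho_C<0,\qquad K=\frac{N_1}{n_H}\cdot\frac dj$$
*that is GD on a nonempty open set of inputs. If $n_G\ge9n_H$, it is GD for almost every input.*

The predicted regime here is HD. The harmonic mode occupies $j$ channels. The gradient mode occupies all $d$, with larger entries in those $j$, and saturates them enough to make the harmonic mode decay.

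### 3.3 Dependence on the Channel Basis

A *rotation* of a network replaces each $W_i$ by $OW_iO^\top$ for one orthogonal matrix $O$. It maps linear trajectories $F_m$ to $F_mO^\top$, so it preserves all rates and all linear Rayleigh quotients.

To *append the channel $\alpha Q_S$* is to add a $1\times1$ diagonal block, equal to $\alpha$ in $A_S$ and to $0$ in the other two matrices. An *idle* channel has all three blocks equal to $0$.

**Theorem 3.5 (Takeover by a weak channel).** *Suppose $U_S$ is spanned by one vector $u$, and let $\Pi$ project onto the edges where $u$ vanishes. There is $\eta_0>0$, depending only on the complex, with the following property. Let $T'$ be any network of width $k$ with $\|\Pi T'\Pi\|<1$, and let $1<\alpha\le1+\eta_0$. Append the channel $\alpha Q_S$ and any sufficiently large number of idle channels. Then the enlarged network has a rotation in which, for almost every input:*

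1. *the features converge to a nonzero limit with no component in the $k$ original channel directions;*
2. *$\lim q_S(F_m)\ge1/\alpha$;*
3. *if $u$ is a multiple of a ternary vector, the regime is exactly $S$.*

If $\alpha<\|T'\|$, the enlargement changes neither $E_*$ nor the predicted regime. If $u$ has no zero entry, then $\Pi=0$ and the theorem applies to every network, however large its rates.

**Remark 3.6 (Necessity).** The hypotheses needed for part 3 are necessary, apart from the boundary case $\|\Pi T'\Pi\|=1$. Suppose $\dim U_S=1$ and regime $S$ has positive measure. Lemma 3.1 gives a stable fixed point $uw^\top\ne0$, so $\operatorname{artanh}(u_ew_i)=u_e(A_Sw)_i$. Since $\operatorname{artanh}(t)/t$ increases strictly with $|t|$, all nonzero $|u_e|$ are equal. Also $D=I$ on the edges where $u$ vanishes, so stability gives $\|\Pi T\Pi\|\le1$. This norm is invariant under rotation.

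The extra width cannot be avoided either.

**Proposition 3.7 (Cost in width).** *If an amplifying network has regime $S$ for almost every input, then $\alpha_*\le4+4\alpha_S\sqrt{N_1d}$.*

## 4 Examples

We now apply these results to explicit complexes. The proofs are in App. B.

### 4.1 Complexes with Ternary Eigenvectors

The *torus* is the periodic $3\times3$ grid with each square split along the same diagonal. The complex $Y^{(\ell)}$ is the disjoint union of a cycle of length $2\ell\ge4$ and a filled triangle.

To define $X^{(\ell)}$, take two disjoint 9-regular graphs on 12 vertices each. Let $\Lambda_1$ be the complement of two disjoint 6-cycles, and $\Lambda_2$ the complement of a 12-cycle. Add a set $P_1$ of four new vertices and a set $P_2$ of $\ell+2$ new vertices, with $P_1\cap P_2=\{p_+,p_-\}$. The maximal faces are the triangles $\{p\}\cup e$, where $p\in P_i$ and $e$ is an edge of $\Lambda_i$. This complex is connected and has $28+\ell$ vertices. Its *spokes* are the edges from $P_i$ to $\Lambda_i$, oriented in that direction.

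**Proposition 4.1 (Endpoint eigenvectors).**

1. *On the torus, $U_C$ is spanned by a vector with all entries $\pm1$.*
2. *On $Y^{(\ell)}$, each of $U_H,U_G$ is spanned by a ternary vector whose support is the cycle.*
3. *On $X^{(\ell)}$, each $U_S$ is spanned by a ternary vector $s_S$, and the three supports have a common edge. The support of $s_G$ consists of all $12(6+\ell)$ spokes, and that of $s_H$ consists of 48 spokes.*

### 4.2 Optimality of the Guarantees

**Corollary 4.2 (Sharpness).**

1. *For all $K_0>1$ and $1<r<R(K_0)$, there are networks with $K\le K_0$ and arbitrarily small $\tau\mu_*>0$ such that $\bar\rho=\mu_*/r$ on a nonempty open set of inputs. Thus the function $R$ in Thm. 3.2 is optimal.*
2. *Fix $d\ge2$ and $r>1$, and let $\varepsilon>0$ be sufficiently small. Consider networks of width $d$ with $\tau\rho_H=r\varepsilon$ and $\tau\rho_G=\varepsilon$. If $r>R(d)$, the GD inputs form a null set for every such network on every complex. If $r<R(d)$, some such network on $X^{(30)}$ is predicted HD but is GD for almost every input.*
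3. *On the torus, fix $\alpha_G=0$ and $\alpha_C>1$ sufficiently close to 1, and let $\alpha_H\to\infty$. The least width that allows CD on a set of positive measure is $\Theta(\log^2\alpha_H)$. The least width that allows CD for almost every input is $\Theta(\alpha_H^2)$.*

**Size of the margin.** The four linear models in Table 1 of Liao et al. have $d=8$, $\tau=1/4$ and all rates in $[0.302,1.493]$. The vector $y=(0.67,0.335,\dots,0.335)$ shows that $\Gamma_8(1+0.302/4)>1.5$. Hence, for each of the four reported triples, some tanh network on the torus with that width, step and rates is CD on an open set.

### 4.3 One Linear Network, Three Regimes

**Corollary 4.3 (No rotation-invariant diagnostic).** *There is $\eta_1>0$ such that the following holds on $X^{(0)}$. For all $\alpha_H,\alpha_G,\alpha_C\in(1,1+\eta_1]$, some network with these multipliers has three rotations that are respectively HD, GD and CD for almost every input.*

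**Consequences.** A rotation-invariant diagnostic gives the same answer for all three networks, so it is wrong for at least two. This applies even if it uses the whole complex, every eigenvalue of $T$, and the law of the linear Rayleigh quotients under standard Gaussian inputs. The amplification can be arbitrarily weak, and shrinking the input does not help. In particular, the hypothesis $\mu_*<0$ in Liao et al. (2026, Prop. 3.7(ii)) cannot be relaxed to $\tau\mu_*<\eta$ for any $\eta>0$, whatever bound is placed on the input.

## 5 Related Works

Oono & Suzuki (2020) prove over-smoothing for graph networks under a contraction condition, and Epping et al. (2024) find a phase without it for wide random networks. The closest nonlinear analysis on graphs is by Turan et al. (2026). They show that stable patterns aligned with the top eigenvector appear just after a simple top mode becomes unstable. In our examples a second mode is also unstable, and it determines the limit.

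Our layer is an analog Hopfield network, and its Lyapunov function is due to Marcus & Westervelt (1989). Betteti et al. (2024) give a stability threshold for orthogonal $\pm1$ memories with unequal weights. The case $d=1$ of Thm. 3.3 is essentially that phenomenon. Suppression of one unstable mode by another is classical in pattern formation (Segel, 1962; Cross & Hohenberg, 1993), as are the factor $R(1)=3$ and the two-mode reduction used in App. A.4. Wu (2026) rotates a channel operator against a fixed readout to show that spectra do not determine task performance. Our additions are the optimal dependence on width and kurtosis, and exact reversal for almost every input within degree-one Hodge layers.

## 6 Concluding Remarks

In an amplifying tanh network, the endpoint rates constrain the limit without determining it. Under weak amplification, the realized rate can be smaller than the top rate by a factor approaching $\frac32(1+\sqrt K)$, and a regime can win against a rate almost $\frac32(1+\sqrt d)$ times its own. Neither factor can be exceeded in this limit. A diagnostic that identifies the regime must use the basis in which the activation acts.

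**Limitations and future work.** Our weights are constructed, and they use three independent matrices. We make no claim about trained weights or about the two tied parametrizations in the experiments of Liao et al. Thm. 3.2 is shown to be sharp only as $\tau\mu_*\to0$. Under strong amplification, we know the width needed for almost-everywhere reversal only up to constants depending on the complex and on $\alpha_C$.

# Appendix

## A Proofs of the results in Section 3

We use two known results.

- *Łojasiewicz inequality* (see Absil et al., 2005). If $\mathcal E$ is real analytic near $x$, there are $C>0$ and $\vartheta\in(0,1)$ such that $|\mathcal E(x')-\mathcal E(x)|^\vartheta\le C\|\nabla\mathcal E(x')\|$ for $x'$ near $x$.
- *Avoidance of unstable points* (Lee et al., 2017, Thm. 2). Let a $C^1$ self-map of a Euclidean space have an invertible derivative everywhere. Then only a null set of points converge to fixed points at which the derivative has an eigenvalue of modulus greater than 1.

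### A.1 Proof of Lemma 3.1

*Convergence.* On the open cube $(-1,1)^{N_1d}$ define
$$\mathcal E(x)=\sum_i\phi(x_i)-\tfrac12\langle x,Tx\rangle,\qquad\phi(t)=\int_0^t\operatorname{artanh}t'\,dt' .$$
Its critical points are the fixed points. Let $x^+=\tanh(Tx)$. Since $\phi''\ge1$ and $T\succeq0$,
$$\sum_i\phi(x_i)\ge\sum_i\phi(x_i^+)+\langle Tx,x-x^+\rangle+\tfrac12\|x^+-x\|^2,$$
$$\tfrac12\langle x^+,Tx^+\rangle\ge\tfrac12\langle x,Tx\rangle+\langle Tx,x^+-x\rangle .$$
Adding these gives $\mathcal E(x)-\mathcal E(x^+)\ge\frac12\|x^+-x\|^2$.

From layer 2 on, the iterates $x_m$ lie in a compact subcube. As $\nabla\mathcal E(x_m)=\operatorname{artanh}x_m-\operatorname{artanh}x_{m+1}$, we have $\|\nabla\mathcal E(x_m)\|\le C'\|x_{m+1}-x_m\|$ for some $C'$.

Let $x$ be an accumulation point, so that $e_m=\mathcal E(x_m)-\mathcal E(x)$ decreases to 0. If some $e_m=0$, the sequence is eventually constant. Otherwise, whenever $x_m$ is near $x$,
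$$e_m^{1-\vartheta}-e_{m+1}^{1-\vartheta}\ge(1-\vartheta)e_m^{-\vartheta}(e_m-e_{m+1})\ge\frac{1-\vartheta}{2CC'}\|x_{m+1}-x_m\| .$$
Summing shows that a trajectory which comes close enough to $x$ stays near it and has finite length. Hence $x_m\to x$, and $x$ is fixed.

*Stability.* The preactivations $Tx_m$ follow the map $y\mapsto T\tanh y$ on $\operatorname{im}T$. Its derivative is $TD$ with $D=\operatorname{diag}(\operatorname{sech}^2y_i)\succ0$. This is injective on $\operatorname{im}T$: if $TDw=0$ with $w\in\operatorname{im}T$, then $Dw\perp w$, so $w=0$.

The nonzero eigenvalues of this derivative are those of $D^{1/2}TD^{1/2}$. At a fixed point that is not stable, one of them exceeds 1. So only a null subset of $\operatorname{im}T$ converges to such points, and its preimage under $T$ is null.

At a stable fixed point, $\alpha vv^\top\preceq T\preceq D^{-1}$. Evaluating these forms at $Dv$ gives (2), which fails for $x=0$ and $\alpha=\alpha_*$. Finally, if $T\prec D^{-1}$, the Jacobian $DT$ has spectrum in $[0,1)$, so the fixed point is attracting. ∎

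### A.2 Proof of Theorem 3.2

Let $x\ne0$ be the stable limit and put $c=\frac32\tau\bar\rho$. We have $Tx=\operatorname{artanh}x$ and $t\operatorname{artanh}t\ge t^2+t^4/3$. Therefore (1) gives
$$\sum_ix_i^4\le3\tau\bar\rho\sum_ix_i^2. \tag{3}$$
Thus $c>0$ and $\sum_i(x_i^2-c)^2\le N_1d\,c^2$. By (2) and the Cauchy–Schwarz inequality,
$$\frac{\tau\mu_*}{1+\tau\mu_*}\le\sum_iv_i^2x_i^2=c+\sum_iv_i^2(x_i^2-c)\le c\,(1+\sqrt K)=\tau R(K)\bar\rho .\qquad∎$$

### A.3 Proof of Theorem 3.3

*Part 1.* Lemma 3.1 gives a stable fixed point $F\neq0$ with columns in $U_S$. Then $TF=FA_S$, so each row $y$ of $TF$ satisfies $y=A_S\tanh y$. Since $A_S^2\preceq\alpha_SA_S$, we get $\|y\|^2\le\alpha_S\langle y,\tanh y\rangle$. A nonzero row forces $\alpha_S>1$. The constraint is symmetric in the coordinates, so every entry satisfies $1-F_{ei}^2\ge1/\Gamma_d(\alpha_S)$. Now apply (2) with $v\in E_*$.

*Part 2.* The set defining $\Gamma_d(\alpha_S)$ is compact and contains points with $y_1\ne0$. At a maximizer $y$ the constraint is an equality, since otherwise $|y_1|$ could be increased. Put
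$$A_S=\alpha_S\,yy^\top/\|y\|^2,\qquad A_{S'}=\alpha_{S'}e_1e_1^\top\quad(S'\ne S).$$
Then $A_S\tanh y=y$. If $s\in U_S$ has entries $\pm1$, it follows that $s(\tanh y)^\top$ is a fixed point.

At this point $D$ acts on every row by the same matrix $\Delta=\operatorname{diag}(\operatorname{sech}^2y_i)$. Since $t^2\operatorname{sech}^2t<t\tanh t$ for $t\neq0$,
$$\|\Delta^{1/2}A_S\Delta^{1/2}\|=\frac{\alpha_S\sum_iy_i^2\operatorname{sech}^2y_i}{\|y\|^2}<1,\qquad\|\Delta^{1/2}A_{S'}\Delta^{1/2}\|=\frac{\alpha_{S'}}{\Gamma_d(\alpha_S)}<1 .$$
Applying (1) to these three matrices gives $D^{1/2}TD^{1/2}\prec I$. The fixed point is therefore attracting.

*Part 3.* Let $\omega(t)=t^2-\alpha t\tanh t$ and $c_\alpha=-\min\omega>0$. The constraint reads $\sum_i\omega(y_i)\le0$. Hence $\Gamma_d(\alpha)=\cosh^2t_d$, where $t_d$ is the largest solution of $\omega(t)=(d-1)c_\alpha$. For fixed $\alpha$ we have $t_d\sim\sqrt{c_\alpha d}$.

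For $\alpha=1+\varepsilon$ with $\varepsilon\to0$, the feasible set shrinks to the origin. There $\omega(t)=(1+o(1))t^4/3-(1+o(1))\varepsilon t^2$. Thus $c_\alpha\sim3\varepsilon^2/4$, and solving the quadratic in $t^2$ gives $t_d^2\sim R(d)\varepsilon$. ∎

### A.4 Proof of Theorem 3.4

*Weights.* Write $R=R(d/j)$. Let $h\in\mathbb R^d$ be the indicator of the first $j$ channels. Let $z_i=\sqrt{R/3}$ for $i\le j$ and $z_i=\sqrt{1/2}$ otherwise. Direct calculation gives
$$\sum_iz_i^2=\sum_iz_i^4=\zeta:=\tfrac12\big(d+\sqrt{jd}\big).$$
Let $P_h,P_z$ be the orthogonal projections onto $h$ and $z$, and take
$$(A_H,A_G,A_C)=\big((1+r\varepsilon)P_h,\ (1+\varepsilon)P_z,\ 0\big).$$
The rates are as stated. The space $E_*$ is spanned by $s_Hh^\top$, which gives the stated $K$.

Write $T=T_0+\varepsilon T_1$, so that $0\preceq T_0\preceq I$. On a joint eigenspace of the $Q_S$, the operator $T_0$ acts on channels by a convex combination of $P_h$, $P_z$ and $0$. As $h$ and $z$ are not parallel, this combination has eigenvalue 1 only if all its weight is on $P_h$ or on $P_z$. Hence
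$$V:=\ker(I-T_0)=\{a\,s_Gz^\top+b\,s_Hh^\top:\ a,b\in\mathbb R\}.$$

*Reduced energy.* On $V$ define $J(\Phi)=\frac14\sum\Phi_{ei}^4-\frac12\langle\Phi,T_1\Phi\rangle$. The vectors $s_G,s_H$ are ternary and orthogonal, so the terms in $a^3b$ and $ab^3$ vanish. Thus
$$J=n_G\zeta\Big(\frac{a^4}4-\frac{a^2}2\Big)+jn_H\Big(\frac{b^4}4-\frac{rb^2}2+\frac{Ra^2b^2}2\Big).$$
At $\Phi_0=s_Gz^\top$, the Hessian in $(a,b)$ is $\operatorname{diag}(2n_G\zeta,\ jn_H(R-r))$, which is positive definite.

*An exact fixed point.* The function $t\mapsto(1+\varepsilon)\langle z,\tanh(tz)\rangle/\zeta$ is bounded and strictly concave on $[0,\infty)$, with slope $1+\varepsilon$ at 0. It therefore has a unique positive fixed point $t_\varepsilon$. This tends to 0 with $\varepsilon$, and Taylor expansion gives $t_\varepsilon^2\sim3\varepsilon$.

Since $s_G$ is ternary, $F_\varepsilon=s_G\tanh(t_\varepsilon z)^\top$ is a fixed point of the network. Its columns lie in $U_G$, and $F_\varepsilon/\sqrt{3\varepsilon}\to\Phi_0$.

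*Local uniqueness.* The Hessian of $\mathcal E$ at $\sqrt{3\varepsilon}\,\Phi$ satisfies
$$D^{-1}-T\succeq(I-T_0)+\varepsilon\big(3\operatorname{diag}(\Phi_{ei}^2)-T_1\big).$$
At $\Phi_0$, the last bracket is positive definite on $V$, where it is the Hessian of $J$. The form $I-T_0$ is positive definite on $V^\perp$. Adding a large multiple of $I-T_0$ to the bracket therefore makes it positive definite on the whole space. By continuity, the same multiple works for all $\Phi$ in an open ball $\mathcal B$ around $\Phi_0$.

So for small $\varepsilon$, the Hessian of $\mathcal E$ is positive definite on $\sqrt{3\varepsilon}\,\mathcal B$. Thus $F_\varepsilon$ is the only fixed point there, and it is attracting. This proves the first claim.

*All stable fixed points.* Let $n_G\ge9n_H$, and take any stable fixed points $\sqrt{3\varepsilon}\,\Phi_\varepsilon$ along a sequence $\varepsilon\to0$. Inequality (3) with $\tau\bar\rho\le r\varepsilon$, together with Cauchy–Schwarz, gives $\|\Phi_\varepsilon\|^2\le rN_1d$. With entrywise cubes, the fixed-point equation reads
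$$(I-T_0)\Phi_\varepsilon+\varepsilon\big(\Phi_\varepsilon^3-T_1\Phi_\varepsilon\big)=O(\varepsilon^2).$$
Any subsequential limit therefore lies in $V$. Projecting onto $V$ and dividing by $\varepsilon$ shows that it is a critical point of $J$. Restricting $D^{-1}-T\succeq0$ to $V$ and dividing by $\varepsilon$ shows that the Hessian of $J$ there is positive semidefinite.

Put $\theta=Rjn_H/(\zeta n_G)$. Since $jR^2/9=\sum_{i\le j}z_i^4<\zeta$, we have $\theta R<9n_H/n_G\le1$. The critical points of $J$ solve
$$a(a^2+\theta b^2-1)=0,\qquad b(b^2+Ra^2-r)=0 .$$
If $ab\ne0$, then $(1-\theta R)b^2=r-R<0$, which is impossible. If $a=0$, then $b^2\le r$ and $\partial_a^2J=n_G\zeta(\theta b^2-1)<0$, which is also impossible. So the limit is $\pm\Phi_0$.

For small $\varepsilon$, every stable fixed point thus lies in $\pm\sqrt{3\varepsilon}\,\mathcal B$ and equals $\pm F_\varepsilon$. Lemma 3.1 completes the proof. ∎

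### A.5 Proof of Theorem 3.5

*Parameters.* Let $\|u\|=1$, let $u_0$ be the least nonzero $|u_e|$, and write $Q=Q_S$. Let $\lambda<1$ be the norm of $Q$ on $u^\perp$. Choose $\eta_0$ so that every $\alpha\in(1,1+\eta_0]$ satisfies
$$\alpha\lambda<1,\qquad\frac{\alpha^2-1}{1-\alpha^2\lambda^2}\le\frac{u_0^2}4. \tag{4}$$
Put $a_0=\frac23\operatorname{arcosh}(\alpha^{1/4})$ and $C_0=\|T'\|\sqrt{N_1k}$. Choose $b>2C_0/(a_0u_0)$ so large that
$$\delta:=\operatorname{sech}^2(ba_0u_0/2-C_0)\quad\text{satisfies}\quad\|\Pi T'\Pi\|+\delta\|T'\|<1. \tag{5}$$
Let the total width be $d=2k+n$, for any integer $n\ge2kb^2/(\sqrt\alpha-1)$.

*Rotation.* Let $Z\in\mathbb R^{d\times k}$ have columns $(e_i-e_{k+i})/\sqrt2$. Let $p\in\mathbb R^d$ have its first $2k$ entries equal to $b$ and the others equal to 1, and put $\psi=p/\|p\|$. The columns of $Z$ and the vector $\psi$ are orthonormal. Rotate the original channels to $Z$ and the appended channel to $\psi$. Then
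$$TF=\big(T'(FZ)\big)Z^\top+\alpha QF\psi\psi^\top .$$

By Lemma 3.1 it suffices to prove the three conclusions for a stable fixed point $F$. Define
$$f=Fp/\|p\|^2,\qquad y=\alpha Qf,\qquad\Theta=FZ/\sqrt2,\qquad\Xi=T'\Theta .$$
Row $e$ of $TF$ consists of the pairs $by_e\pm\Xi_{ei}$ for $i\le k$, and of $n$ copies of $y_e$. Hence
$$f_e=\frac{n\tanh y_e+b\sum_i\big[\tanh(by_e+\Xi_{ei})+\tanh(by_e-\Xi_{ei})\big]}{n+2kb^2},$$
$$\Theta_{ei}=\tfrac12\big[\tanh(by_e+\Xi_{ei})-\tanh(by_e-\Xi_{ei})\big].$$

*Alignment.* Since tanh is odd and 1-Lipschitz, $|f_e|\le|y_e|$. Write $f=cu+f_\perp$ with $f_\perp\perp u$. Then
$$c^2+\|f_\perp\|^2\le\|y\|^2\le\alpha^2c^2+\alpha^2\lambda^2\|f_\perp\|^2 .$$
By (4), $\|f_\perp\|\le|c|u_0/2$. Put $a=\alpha c$, and replace $F$ by $-F$ if necessary so that $a\ge0$. Then $\|y-au\|\le\alpha\lambda\|f_\perp\|\le au_0/2$. In particular, all $|y_e|\le3a/2$.

*Amplitude.* Apply (2) to the eigenvector $u\psi^\top$, keeping only the last $n$ channels. As $n/\|p\|^2\ge\alpha^{-1/2}$, we obtain $\sqrt\alpha\operatorname{sech}^2(3a/2)\le1$, so $a\ge a_0$. On the support of $u$, therefore, $y_e$ has the sign of $u_e$ and $|y_e|\ge a_0u_0/2$.

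*Extinction.* All $|\Theta_{ei}|\le1$, so all $|\Xi_{ei}|\le C_0$. The mean value theorem gives $\Theta=D'\Xi$ for a diagonal operator with $0\preceq D'\preceq\Pi+\delta I$. The spectral radius of $T'D'$ is
$$\|T'^{1/2}D'T'^{1/2}\|\le\|\Pi T'\Pi\|+\delta\|T'\|<1 .$$
Thus $\Xi=T'D'\Xi$ forces $\Xi=0$, and so $FZ=0$. This is part 1. Part 2 follows from
$$\|F\|^2\le\langle F,\operatorname{artanh}F\rangle=\alpha\,\psi^\top F^\top QF\psi\le\alpha\,q_S(F)\|F\|^2 .$$

*Exactness.* Let $u$ be a positive multiple of a ternary vector $s$. Since $\Xi=0$, we have $y=\alpha Qg(y)$, where
$$g(t)=\frac{n\tanh t+2kb\tanh(bt)}{n+2kb^2}$$
acts entrywise. This function is odd, increasing, bounded and strictly concave on $[0,\infty)$, with $g'(0)=1$. Hence $\alpha g(t_*)=t_*$ for some $t_*>0$. Put $w=y-t_*s$ and $\xi=\alpha\big(g(y)-g(t_*s)\big)$, so that $w=Q\xi$.

On the support of $s$ we have $s_ey_e>0$. By strict concavity, any secant of $g$ between $t_*$ and another positive point has slope in $(0,1/\alpha)$. So $\xi_ew_e>\xi_e^2$ there, unless $\xi_e=0$. Off the support the slope is at most 1, so $\xi_ew_e\ge\xi_e^2/\alpha>\lambda\xi_e^2$, unless $\xi_e=0$. If $\xi\neq0$, summing gives
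$$\langle\xi,Q\xi\rangle>\langle\xi,(I-\Pi+\lambda\Pi)\xi\rangle .$$
This contradicts $Q\preceq\lambda I+(1-\lambda)uu^\top\preceq I-\Pi+\lambda\Pi$. Hence $\xi=0$ and $y=t_*s$, and every column of $F$ is a multiple of $s$. ∎

### A.6 Proof of Proposition 3.7

The energy $\mathcal E$ extends continuously to the closed cube, and the power series of $\phi$ gives $\phi(t)\le t^2\ln2$ on $[-1,1]$. A nonempty open set of inputs has energy within $1-\ln2$ of the minimum. Energy does not increase along trajectories, so some fixed point $x$ with columns in $U_S$ also has this property. It satisfies $\|Tx\|\le\alpha_S\sqrt{N_1d}$.

Split a unit vector $v\in E_*$ into the coordinates with $v_ix_i\le0$ and the rest. One part has squared norm at least $1/2$. Normalizing it, and changing its sign if necessary, gives a unit vector $w$ with all $w_ix_i\le0$ and $\langle w,Tw\rangle\ge\alpha_*\langle v,w\rangle^2\ge\alpha_*/2$.

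Now $|x_i+w_i|\le\max(|x_i|,|w_i|)\le1$, so $\phi(x_i+w_i)\le\phi(x_i)+w_i^2\ln2$. Therefore
$$\ln2-1\le\mathcal E(x+w)-\mathcal E(x)\le\ln2+\|Tx\|-\alpha_*/4 .$$
Rearranging proves the claim. ∎

## B Proofs of the results in Section 4

### B.1 Proof of Proposition 4.1

Consider a connected component whose maximal faces are all triangles. Let $\Omega$ be the diagonal matrix counting the triangles on each edge. Then $M_2=I/6$ and $M_1=\Omega/2$, while $M_0$ is twice the number of triangles at each vertex. Thus $\hat B_2=(3\Omega)^{-1/2}B_2$.

For a vertex function $g$, the Rayleigh quotient of $\hat B_1\hat B_1^\top$ at $M_0^{1/2}g$ is
$$\frac34-\frac{\sum_{\{a,b,c\}}(g_a+g_b+g_c)^2}{4\sum_{\{a,b,c\}}(g_a^2+g_b^2+g_c^2)}, \tag{6}$$
with both sums over triangles. The corresponding edge vector is $M_1^{1/2}B_1^\top g$.

*Part 1.* Here $\Omega=2I$. With coherently oriented triangles, $B_2^\top B_2$ is the Laplacian of the dual graph, which is connected, cubic and bipartite. Its top eigenvalue is simple, and the eigenvector is the $\pm1$ bipartition. The boundary of this vector is $\pm2$ on every edge.

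*Part 2.* The circulation around the cycle spans $U_H$. On the cycle, $L^{\rm down}=B_1^\top B_1/4$ has the simple top eigenvalue 1, with an alternating $\pm1$ eigenvector. By (6), the gradient frequencies of the triangle are at most $3/4$.

*Part 3, gradient.* The value $3/4$ in (6) is attained exactly when $g$ sums to zero on every triangle. Each $\Lambda_i$ is connected and not bipartite, so this forces $g=-g(p_+)/2$ on both graphs and $g=g(p_+)$ on $P_1\cup P_2$. Conversely, this function sums to zero on every triangle. Every spoke lies in nine triangles, so $U_G$ is spanned by the indicator $s_G$ of the spokes.

*Part 3, harmonic.* The cones over the connected graph $\Lambda_i$ together form a simply connected piece. The two pieces meet in two points, so $\beta_1=1$. Let $s_H$ equal $\pm1$ on the spokes from $p_\pm$ to $\Lambda_1$, equal $\mp1$ on those from $p_\pm$ to $\Lambda_2$, and vanish elsewhere. Then $B_1s_H=0$ and $B_2^\top s_H=0$. All spokes have the same weight, so $s_H$ spans $U_H$.

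*Part 3, curl.* The two pieces share no edge, so we treat them separately. A signal on the triangles of piece $i$ is a family $(f_p)_{p\in P_i}$ of edge signals on $\Lambda_i$. Let $B$ be the incidence matrix of $\Lambda_i$ and $\lambda_i=\|B\|^2$. Then
$$3\|\hat B_2f\|^2=\frac1{|P_i|}\Big\|\sum_pf_p\Big\|^2+\frac19\sum_p\|Bf_p\|^2\le\Big(1+\frac{\lambda_i}9\Big)\sum_p\|f_p\|^2 .$$
Equality holds exactly when all $f_p$ equal one vector in the top eigenspace of $B^\top B$.

On functions of sum zero, the Laplacian of $\Lambda_i$ is $12I$ minus the Laplacian of its complement. Hence $\lambda_2<12$, while $\lambda_1=12$ is simple, with eigenvector $\chi=\pm1$ on the two 6-cycles. So $U_C$ is spanned by $\Omega^{-1/2}B_2f$, where $f_p=B^\top\chi$ on the first piece and $f=0$ on the second.

On the edges of $\Lambda_1$ this vector equals $4B^\top\chi/\sqrt4$, with entries in $\{0,\pm4\}$. On the spokes into $\Lambda_1$ its entries are $\pm12/\sqrt9=\pm4$. Dividing by 4 gives a ternary vector $s_C$. All three supports contain the spokes from $p_+$ to $\Lambda_1$. ∎

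### B.2 Proof of Corollary 4.2

For part 1, choose $1<d/j<K_0$ with $R(d/j)>r$. Apply Thm. 3.4 on $Y^{(\ell)}$, where $K=(1+3/(2\ell))\,d/j\le K_0$ for large $\ell$.

For part 2, the case $r>R(d)$ follows from parts 1 and 3 of Thm. 3.3. The case $r<R(d)$ is Thm. 3.4 with $j=1$, since $n_G=432=9n_H$ on $X^{(30)}$.

For part 3, the first statement follows from Thm. 3.3, and Prop. 3.7 gives the lower bound in the second. For the upper bound, apply Thm. 3.5 with $S=C$, $\alpha=\alpha_C$ and the one-channel network $T'=\alpha_HQ_H$. Here $\Pi=0$, so (5) holds with $b=O(\alpha_H)$. The width is then $O(b^2)=O(\alpha_H^2)$. ∎

### B.3 Proof of Corollary 4.3

Let $\Pi_S$ project onto the edges where $s_S$ vanishes. For $S'\ne S$ we have $\|\Pi_SQ_{S'}\Pi_S\|<1$. Otherwise $s_{S'}$ would vanish on the support of $s_S$, contrary to Prop. 4.1. Choose $0<\eta_1\le\eta_0$ so that $(1+\eta_1)\|\Pi_SQ_{S'}\Pi_S\|<1$ for all six ordered pairs.

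Take the network with the three channels $\alpha_HQ_H$, $\alpha_GQ_G$, $\alpha_CQ_C$ and sufficiently many idle channels. For each $S$, apply part 3 of Thm. 3.5, with $T'$ consisting of the other two active channels. ∎
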